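\documentclass[twoside]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\bk}{\mathbf k}
\newcommand{\br}{\mathbf r}
\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\cA}{\mathcal A_\rho}
\newcommand{\cF}{\mathcal F_{\tilde{\mathbf v}}}
\newcommand{\cE}{\mathcal E}

\begin{document}
\title{A short proof of the entropy bound for data sets and algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
To compare learning algorithms across data sets, one would like a finite grid that represents every pair of interest within a given tolerance. Doctor, Mao and Mhaskar bounded the size of such a grid by estimating the metric entropy of the product of a class of analytic functions and a class of functionals on it. We give a short elementary proof of their bound. Summing one exponential series shows that their class of functionals contains only zero, and rounding Chebyshev coefficients does the rest. This gives a bound that is polynomial, rather than exponential, in $\log(1/\epsilon)$. The original inequality is false for some extreme values of the parameters; we obtain it, with the same constants, under side conditions none of which can be dropped. A second short argument gives the same bound for a larger, nontrivial class of entire functionals.
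\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

When choosing a learning algorithm, it is useful to know which algorithms behave alike on which data. Doctor, Mao and Mhaskar \cite{DMM} made this a question in approximation theory. They model a data set by a function in a compact class $\cA$ of analytic functions of $q$ variables, and an algorithm by a functional in a class $\cF$ of functionals on $\cA$. The cost of encoding a pair to accuracy $\epsilon$ is then the metric entropy of $\cF\times\cA$. Their main theorem \cite[Theorem~3.4]{DMM} bounds this entropy by an explicit expression of size $\exp(O(\log^q(1/\epsilon)))$.

The proof in \cite{DMM} is the only one we know. It starts with an entropy theorem for direct sums of balls, and applies it to analytic functions and then to entire functions of $Q$ variables. The second application is long: one has to invert Stirling's formula while following the dependence on $Q$, which grows as $\epsilon\to0$.

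We avoid these steps by applying the inequality $x\le e^{x-1}$ to the bounds that define $\cF$. They become the terms of an exponential series, whose sum is at most $e^{-Q/200}$. Letting $Q\to\infty$ gives $\cF=\{0\}$. It remains to cover $\cA$, which we do by rounding coefficients. The whole proof is in Sections~\ref{pf:analytic} and~\ref{pf:main}, and uses no result on entropy.

Two points need care. First, the theorem cannot be proved exactly as printed, because it has counterexamples. A factor $\log(1/\rho)$ is lost in its derivation, and the range of $\epsilon$ in its statement is wider than the one assumed in its proof. We prove a corrected bound on the whole wider range, and deduce the printed inequality under side conditions that cannot be dropped. In the range assumed in the original proof, these conditions hold automatically unless $\rho<e^{-1000}$. Second, the identity $\cF=\{0\}$ is presumably unintended. We therefore also prove the bound, without using this identity, for a larger class containing the entire functionals that motivated \cite{DMM}.

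Truncating an expansion and rounding its coefficients is the classical method of Kolmogorov and Tikhomirov \cite{KT} and Vitushkin \cite{V}, and our tail estimate is the usual exponential moment device of Chernoff \cite{C}. From \cite{DMM} we keep the truncation level, the idea of bounding the resulting dimension by a $q$-th power, and the use of the Lipschitz condition to pass to finitely many variables. Among later works, Allard and B\"olcskei \cite{AB} give sharp entropy asymptotics for analytic and entire functions of one variable, Lanthaler \cite{La} treats Lipschitz operators, and Hoang, Wang and Zech \cite{HWZ} treat holomorphic operators. These results concern different classes, and we do not use them.

Section~\ref{sec:basic} fixes the notation. The classes and the theorems are presented in Section~\ref{sec:main}, and the proofs follow in Section~\ref{sec:proofs}. An appendix deals with the larger values of $\epsilon$, gives the counterexamples, and shows that the larger class contains the entire functionals.

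\section{Basic concepts}\label{sec:basic}

We recall metric entropy in Section~\ref{sec:entropy} and Chebyshev expansions in Section~\ref{sec:cheb}. Logarithms are natural, $\ZZ_+=\{0,1,\dots\}$, and $|\bk|=k_1+\dots+k_d$ for $\bk\in\ZZ_+^d$.

\subsection{Entropy}\label{sec:entropy}

Let $A$ be a subset of a normed space $X$. An \emph{$\epsilon$-net} for $A$ is a subset of $X$ having a point within distance $\epsilon$ of each point of $A$. The \emph{entropy} $H_\epsilon(A)$ is the logarithm of the least size of such a net. Bounded functionals carry the supremum norm, and a product of two spaces carries the sum of their norms. Thus $H_\epsilon(A\times B)\le H_{\epsilon/2}(A)+H_{\epsilon/2}(B)$.

\subsection{Chebyshev polynomials}\label{sec:cheb}

Put $p_0=1$, $p_k(\cos\theta)=\sqrt2\cos k\theta$ for $k\ge1$, and $p_\bk(\bx)=\prod_jp_{k_j}(x_j)$. The $p_\bk$, $\bk\in\ZZ_+^d$, form an orthonormal basis of $L^2([-1,1]^d)$ with the weight $\pi^{-d}\prod_j(1-x_j^2)^{-1/2}$. We write $\|\cdot\|_2$ for this norm, $\hat f(\bk)=\langle f,p_\bk\rangle$, and
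\[
S_N(f)=\sum_{|\bk|=N}\hat f(\bk)p_\bk,\qquad s_{n+1}(f)=\sum_{N=0}^nS_N(f).
\]
On a box $I_\br=\prod_j[-r_j,r_j]$ the same operators are defined by rescaling the variables. A function $F$ with $\sum_N\|S_N(F)\|_\infty<\infty$ is identified with the continuous function $\sum_NS_N(F)$, to which it is equal almost everywhere.

\section{Main results}\label{sec:main}

Section~\ref{sec:analytic} treats the analytic functions, Section~\ref{sec:functionals} contains the main theorem, and Section~\ref{sec:larger} treats the larger class of functionals. Throughout, $q\ge1$ is an integer, $0<\rho<1$, $\epsilon>0$, and
\[
R=\frac1{\sqrt{1-\rho^2}},\quad \lambda=\log\frac1\rho,\quad L=\log\frac1\epsilon,\quad
\beta=e\left(1+\frac{\log(4R/\epsilon)}{q\lambda}\right),\quad \gamma=\frac{2eL}{q\lambda}.
\]
Directly from these definitions,
\begin{equation}\label{eq:ranges}
\beta>2e\iff\epsilon<4R\rho^q,\qquad\qquad \beta\le\gamma\iff\epsilon\le\frac{\rho^q}{4R}.
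\end{equation}

\subsection{Spaces of analytic functions}\label{sec:analytic}

The data sets are modelled by
\[
\cA=\left\{f\in L^2([-1,1]^q):\ \|S_N(f)\|_2\le\rho^N\text{ for all }N\in\ZZ_+\right\},
\]
where the functions are real valued. If $f\in\cA$, then $s_{n+1}(f)\in\cA$, and by orthogonality
\begin{equation}\label{eq:tail}
|\hat f(\bk)|\le\rho^{|\bk|},\qquad \|f-s_{n+1}(f)\|_2\le R\rho^{n+1}.
\end{equation}

\begin{theorem}\label{thm:analytic}
If $\epsilon<4R\rho^q$, then $H_{\epsilon/2}(\cA)\le q\beta^q\log\beta+\lambda\beta^{q+1}$.
\end{theorem}

\subsection{Space of functionals}\label{sec:functionals}

List the indices $\bk\in\ZZ_+^q$ in order of nondecreasing $|\bk|$, and put $r_j=\rho^{|\bk|}$ for the $j$-th index. Given $n$, let $Q=\binom{n+q}{q}$ and $\br=(r_1,\dots,r_Q)$. By \eqref{eq:tail}, the vector $(\hat f(\bk))_{|\bk|\le n}$ lies in $I_\br$ for every $f\in\cA$.

Let $\tilde{\mathbf v}=(v_j)$ be a nonnegative sequence. The class $\cF$ of \cite[Section~3.4]{DMM} consists of the $1$-Lipschitz functionals $\tilde F:\cA\to\RR$ such that for every $n$ there is a function $F_n:I_\br\to\RR$ with
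\begin{equation}\label{eq:class}
\tilde F(s_{n+1}(f))=F_n\big((\hat f(\bk))_{|\bk|\le n}\big)\quad(f\in\cA),\qquad
\|S_N(F_n)\|_\infty\le\Lambda_Q(N)\quad(N\in\ZZ_+),
\end{equation}
where\footnote{Passing to the continuous representative of $F_n$ preserves \eqref{eq:class}. Indeed, the coefficient vectors fill a product of closed balls, on which $\tilde F\circ s_{n+1}$ is continuous.}
\begin{equation}\label{eq:Lambda}
\Lambda_Q(N)=\left(\frac{2\pi N}{Q}\right)^{Q/2}\frac{\tau^N}{N!},\qquad \tau=\sum_{j=1}^Qv_jr_j.
\end{equation}

For $v_j=1/(2e^{3/2}\pi r_j)$, the inequality asserted in \cite[Theorem~3.4]{DMM} is
\begin{equation}\label{eq:DMM}
H_\epsilon(\cF\times\cA)\le\frac{26}{3\sqrt{2\pi}}\,K^{\gamma^q}\,q\gamma^q\log\gamma+\gamma^{q+1},
\qquad K=2e+\frac{e^{3/2}}\pi.
\end{equation}
Note that $26/(3\sqrt{2\pi})>3$ and $K>6$. The inequality is stated there for $\epsilon<4R\rho^q$, with a second restriction on $\epsilon$ that is redundant (see Section~\ref{app:counter}). Its proof \cite[Section~5.6]{DMM} assumes $\epsilon<\rho^q/(4R)$ instead. Our main theorem addresses both ranges.

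\begin{theorem}\label{thm:main}
Let $v_j=1/(2e^{3/2}\pi r_j)$ for all $j$.
\begin{itemize}
\item[(a)] We have $\cF=\{0\}$. For every $\epsilon<4R\rho^q$,
\begin{equation}\label{eq:main}
H_\epsilon(\cF\times\cA)=H_\epsilon(\cA)\le q\beta^q\log\beta+\lambda\beta^{q+1}.
\end{equation}
\item[(b)] For every $\epsilon\le\rho^q/(4R)$,
\begin{equation}\label{eq:maingamma}
H_\epsilon(\cF\times\cA)\le q\gamma^q\log\gamma+\lambda\gamma^{q+1},
\end{equation}
and \eqref{eq:DMM} holds provided that $\gamma\lambda\le K^{\gamma^q}$. This proviso is automatic if $\rho\ge e^{-1000}$. For any $\rho$, it holds for all sufficiently small $\epsilon$.
\end{itemize}
\end{theorem}

Thus \eqref{eq:maingamma} is \eqref{eq:DMM} with the exponential factor removed and a factor $\lambda$ restored in the last term. That factor is present at the start of \cite[Section~5.3]{DMM} and is dropped in the course of the calculation. The next statement extends \eqref{eq:DMM} to the wider range and shows that the side conditions are needed.

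\begin{proposition}\label{prop:range}
Let $\tilde{\mathbf v}$ be as in Theorem~\ref{thm:main} and $\epsilon<4R\rho^q$. Then \eqref{eq:DMM} holds if
\begin{equation}\label{eq:side}
\text{\rm(i) }\epsilon\le1/4,\qquad\text{\rm(ii) }\gamma\ge e,\qquad\text{\rm(iii) }\gamma\lambda\le K^{\gamma^q}.
\end{equation}
This becomes false if any one of the three conditions is omitted. It also becomes false, even for $\epsilon<\rho^q/(4R)$, if $K$ in {\rm(iii)} is replaced by a larger number.
\end{proposition}

\begin{rem}
For fixed $q$ and $\rho$, the order $L^{q+1}$ in \eqref{eq:maingamma} is exact. Let $\epsilon<1$ and $m=\lfloor L/(2\lambda)\rfloor$. Then $\cA$ contains the ball of radius $\rho^m\ge\sqrt\epsilon$ in the polynomials of total degree at most $m$. Comparing volumes gives $H_\epsilon(\cA)\ge\binom{m+q}q\frac L2\ge\frac{\lambda}{q!}\big(\frac L{2\lambda}\big)^{q+1}$.
\end{rem}

\subsection{A larger space of functionals}\label{sec:larger}

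Let $\cE$ be the class of $1$-Lipschitz functionals on $\cA$ that satisfy \eqref{eq:class} for every $n$, with $\Lambda_Q(N)$ replaced by
\[
\Lambda^*_Q(N)=e^Q\,\frac{(e^2Q)^N}{N!}.
\]
By \eqref{eq:key} below, $\cE$ contains $\cF$ whenever $v_j\le1/r_j$ for all $j$, which allows types $28$ times as large as those in Theorem~\ref{thm:main}. It also contains every $1$-Lipschitz functional whose sections $F_n$ are entire with $|F_n(\bz)|\le\exp(\sum_j|z_j|/r_j)$; see Section~\ref{app:entire}. Examples are $f\mapsto\langle f,g\rangle$ and $f\mapsto\cos\langle f,g\rangle$ with $\|g\|_2\le1$.

\begin{theorem}\label{thm:larger}
Let $\epsilon\le\rho^q/(4R)$ and $G=\max(\gamma^q,L)$. Then
\[
H_\epsilon(\cE\times\cA)\le5G\,6^G.
\]
In particular, \eqref{eq:DMM} holds with $\cE$ in place of $\cF$ if $L\le\gamma^q$, which is automatic for $\rho\ge1/200$.
\end{theorem}

The condition $L\le\gamma^q$ is an explicit form of the relation $Q\gg\log(1/\epsilon)$ invoked in \cite[Section~5.6]{DMM}.

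\section{Proofs}\label{sec:proofs}

Sections~\ref{pf:analytic} and~\ref{pf:main} together prove the main theorem. Section~\ref{pf:larger} proves Theorem~\ref{thm:larger}. Proposition~\ref{prop:range} is proved in the appendix.

\subsection{Proof of Theorem~\ref{thm:analytic}}\label{pf:analytic}

\begin{proof}
Take $n=\lfloor\log(4R/\epsilon)/\lambda\rfloor$ and $Q=\binom{n+q}q$. Since $n+q\le q\beta/e$ and $q!\ge e(q/e)^q$,
\begin{equation}\label{eq:n}
R\rho^{n+1}\le\epsilon/4,\qquad Q\le\frac{(n+q)^q}{q!}\le\frac{\beta^q}e.
\end{equation}
Put $h=\rho^{n+1}/\sqrt Q$. For each $|\bk|\le n$, cover $[-\rho^{|\bk|},\rho^{|\bk|}]$ by
\[
\lceil\rho^{|\bk|}/h\rceil\le2\sqrt Q\,\rho^{-(n+1-|\bk|)}
\]
intervals of length $2h$. Given $f\in\cA$, round each coefficient of $s_{n+1}(f)$ to the midpoint of an interval containing it. By \eqref{eq:tail}, the resulting polynomial is within $R\rho^{n+1}+h\sqrt Q\le\epsilon/2$ of $f$. Hence
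\[
H_{\epsilon/2}(\cA)\le Q\log\big(2\sqrt Q\big)+\lambda\sum_{|\bk|\le n}(n+1-|\bk|).
\]
As $\beta>4$ by \eqref{eq:ranges}, we have $2\sqrt Q\le\beta^q$, so the first term is at most $q\beta^q\log\beta$. The sum counts the pairs $(\bk,i)\in\ZZ_+^{q+1}$ with $|\bk|+i\le n$. It therefore equals
\[
\binom{n+q+1}{q+1}=Q\,\frac{n+q+1}{q+1}\le Q\,\frac{n+q}q\le\beta^{q+1}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

\begin{proof}
(a) The inequality $x\le e^{x-1}$ at $x=4N/Q$ gives $2\pi N/Q\le\frac\pi{2e}e^{4N/Q}$. Thus, for any $\tau\ge0$,
\begin{equation}\label{eq:key}
\Lambda_Q(N)\le\left(\frac\pi{2e}\right)^{Q/2}\frac{(e^2\tau)^N}{N!}.
\end{equation}
Here $\tau=Q/(2e^{3/2}\pi)$. Since $\log(\pi/2)<0.46$ and $\sqrt e/\pi<0.53$, summation gives
\[
\sum_{N=0}^\infty\Lambda_Q(N)\le\exp\left\{\frac Q2\left(\log\frac\pi2-1+\frac{\sqrt e}\pi\right)\right\}\le e^{-Q/200}.
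\]
Let $\tilde F\in\cF$ and $f\in\cA$. By the Lipschitz condition, \eqref{eq:tail} and \eqref{eq:class}, we have for every $n$
\[
|\tilde F(f)|\le\|f-s_{n+1}(f)\|_2+\|F_n\|_\infty\le R\rho^{n+1}+e^{-Q/200}.
\]
The right side tends to $0$ as $n\to\infty$, so $\tilde F=0$. Clearly $0\in\cF$. Hence $\cF=\{0\}$, and \eqref{eq:main} follows from Theorem~\ref{thm:analytic}.

(b) By \eqref{eq:ranges}, $2e<\beta\le\gamma$, so \eqref{eq:main} implies \eqref{eq:maingamma}. If $\gamma\lambda\le K^{\gamma^q}$, each of the two terms in \eqref{eq:maingamma} is at most $K^{\gamma^q}q\gamma^q\log\gamma$, which gives \eqref{eq:DMM}. Finally, $K^{\gamma^q}/\gamma\ge6^\gamma/\gamma$. The last expression exceeds $6^5/5>1000$ and tends to infinity as $\epsilon\to0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:larger}}\label{pf:larger}

We cover a single ball of polynomials. Recall that a ball of radius $a$ in a real $D$-dimensional normed space has a $\delta$-net of at most $(1+2a/\delta)^D$ points. To see this, take a maximal $\delta$-separated subset; the open balls of radius $\delta/2$ about its points are disjoint and lie in a ball of radius $a+\delta/2$.

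\begin{proof}
Take $n$ and $Q$ as in \eqref{eq:n}. Then $Q\le G/e$, $G>5$ and $e^{-G}\le\epsilon\le1/4$. Put $M=\lfloor11G\rfloor$. For $\tilde F\in\cE$, let $P=s_{M+1}(F_n)$. Then
\[
\|P\|_\infty\le e^{(1+e^2)Q}\le e^{3.1G},\qquad
\|F_n-P\|_\infty\le\sum_{N=0}^\infty e^{N-11G}\Lambda_Q^*(N)=e^{(1+e^3)Q-11G}\le e^{-3G}\le\frac\epsilon8.
\]
The polynomials of total degree at most $M$ in $Q$ variables form a space of dimension $D=\binom{M+Q}Q$. The binomial theorem gives $D\,(19/20)^M(1/20)^Q\le1$, so
\[
D\le e^{M/19+3Q}\le e^{1.7G}\le6^G.
\]
Choose an $\epsilon/8$-net for the ball of radius $e^{3.1G}$ in this space, in the supremum norm on $I_\br$. Evaluate its members at $(\hat f(\bk))_{|\bk|\le n}$ to obtain functionals on $\cA$. Since $|\tilde F(f)-\tilde F(s_{n+1}(f))|\le\epsilon/4$, these form an $\epsilon/2$-net for $\cE$. Therefore
\[
H_{\epsilon/2}(\cE)\le6^G\log\left(1+16e^{3.1G}/\epsilon\right)\le6^G(3+4.1G)\le4.7\,G\,6^G.
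\]
By Theorem~\ref{thm:analytic} and $\lambda\gamma=2eL/q$, we also have $H_{\epsilon/2}(\cA)\le G\log G+2eG^2\le0.3\,G\,6^G$. Adding the two bounds proves the first assertion.

If $L\le\gamma^q$, then $G=\gamma^q$, and \eqref{eq:DMM} follows from $K>6$ and $3\log\gamma>3\log(2e)>5$. If $\rho\ge1/200$, then $\lambda\le2e$, so $L\le q\gamma\le\gamma^q$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The entropy bound of \cite{DMM}, with the corrections it requires, follows from one exponential series and a rounding argument. For the class defined there, the entropy has exact order $\log^{q+1}(1/\epsilon)$ and comes entirely from the data sets. The same series gives the bound for the nontrivial class $\cE$. We have not determined the exact order for $\cE$. We have neither used nor reproved the two-sided estimates in \cite[Theorems~3.1--3.3]{DMM}.

\appendix
\section{Supplementary estimates}

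\subsection{Proof of Proposition~\ref{prop:range}: the inequality}

Assume \eqref{eq:side}, and put $G=\gamma^q$ and $\kappa=\max(1,\beta/\gamma)$. Since $\log\gamma\ge1$, we have $\log(\kappa\gamma)\le\kappa\log\gamma$. So the right side of \eqref{eq:main} is at most $\kappa^{q+1}(1+\gamma\lambda)\,qG\log\gamma$, and it suffices to show
\begin{equation}\label{eq:goal}
\kappa^{q+1}(1+\gamma\lambda)\le3K^G.
\end{equation}
We use
\[
\frac\beta\gamma=\frac{q\lambda+\log(4R)+L}{2L},\qquad q\lambda\le2L,\qquad
\log R=\frac12\log\left(1+\frac1{e^{2\lambda}-1}\right)\le\frac1{4\lambda},
\]
where the middle inequality is (ii).

Suppose $\lambda\ge10$. Then $\log(4R)\le3/2$ and $L\ge5q$. The hypothesis $\epsilon<4R\rho^q$ says that $q\lambda<L+\log(4R)$. Hence $\kappa\le1+0.3/q$ and $\kappa^{q+1}\le e^{0.6}<2$. Now \eqref{eq:goal} follows from (iii).

Suppose $\lambda<10$. By (i), $L\ge\log4$, so
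\[
\kappa\le2+\frac1{8\lambda L}=2+\frac{q\gamma}{16eL^2}\le2e^{q\gamma/80}.
\]
Since $q\le e^{q-1}\le G/e$ and $q(q+1)\gamma\le3e^{q-1}\gamma\le3G$, we get $\kappa^{q+1}\le2\cdot2^{G/e}e^{3G/80}\le2e^{0.3G}$. Also $1+\gamma\lambda\le11G\le11e^{0.4G}$. As $G\ge e$, the left side of \eqref{eq:goal} is at most $22e^{0.7G}\le3e^{1.7G}\le3K^G$. \qed

\subsection{Proof of Proposition~\ref{prop:range}: the counterexamples}\label{app:counter}

Besides $\epsilon<4R\rho^q$, the statement in \cite{DMM} requires $\epsilon<2R\big(\tfrac92(\rho^{-2}-1)(q+1)\big)^x$, where $x=(q+1)\lambda$. Since $\rho^{-2}-1\ge2\lambda$, this threshold is at least $2x^x>1$. It is thus met whenever $\gamma>0$, and the examples below satisfy all the hypotheses of \cite[Theorem~3.4]{DMM}.

The function $f_0=\sum_{N\ge0}\rho^Np_{(N,0,\dots,0)}$ has norm $R$, and $\cA$ contains the segment from $-f_0$ to $f_0$. A ball of radius $\epsilon$ covers a length at most $2\epsilon$ of this segment, so
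\begin{equation}\label{eq:lower}
H_\epsilon(\cF\times\cA)\ge\log(R/\epsilon).
\end{equation}

Take $q=1$ and $\epsilon=\rho^2$. Then $\gamma=4e$, so the right side of \eqref{eq:DMM} is a constant. But \eqref{eq:lower} tends to infinity both as $\rho\to1$, when only (i) fails, and as $\rho\to0$, when only (iii) fails.

Next take $\epsilon=1/4$ and $\rho=4^{-2e/q}$. Then $\gamma=1$, so the right side of \eqref{eq:DMM} is $1$, while \eqref{eq:lower} exceeds $\log4$. For large $q$ we have $\epsilon<4R\rho^q$, and only (ii) fails.

Finally, let $K_1>K$ and $q=1$. For large $\gamma$, define $\rho$ and $\epsilon$ by $\lambda=K_1^\gamma/\gamma$ and $L=K_1^\gamma/(2e)$. Then $\epsilon<\rho/(4R)$ and $\gamma\lambda=K_1^\gamma$. The bound \eqref{eq:lower} is at least $K_1^\gamma/(2e)$, which eventually exceeds the right side of \eqref{eq:DMM}. \qed

\subsection{Entire functions}\label{app:entire}

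Let $F$ be entire on $\CC^Q$ with $|F(\bz)|\le\exp(\sum_j|z_j|/r_j)$. We check that $\|S_N(F)\|_\infty\le\Lambda_Q^*(N)$, by Bernstein's classical argument as in the appendix of \cite{DMM}.

Substitute $z_j=r_j(w_j+w_j^{-1})/2$, and let $c_\bk$ be the Laurent coefficients of the resulting function. The $\bk$-th term of the Chebyshev series of $F$ has supremum norm $2^\nu|c_\bk|$, where $\nu$ is the number of nonzero entries of $\bk$. On the circles $|w_j|=\max(1,2k_j)$ we have $|z_j|/r_j\le k_j+1$. Cauchy's estimate therefore gives
\[
2^\nu|c_\bk|\le e^{Q+|\bk|}\prod_{j:\,k_j>0}\frac2{(2k_j)^{k_j}}\le\frac{e^{Q+|\bk|}}{k_1!\cdots k_Q!}.
\]
By the multinomial theorem, the sum over $|\bk|=N$ is at most $e^Q(eQ)^N/N!\le\Lambda^*_Q(N)$.

\begin{thebibliography}{9}

\bibitem{AB} T.~Allard and H.~B\"olcskei. Metric entropy of analytic function classes via ellipsoidal methods. arXiv:2405.11066.

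\bibitem{C} H.~Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Ann. Math. Statist.}, 23:493--507, 1952.

\bibitem{DMM} K.~Doctor, T.~Mao, and H.~Mhaskar. Encoding of data sets and algorithms. arXiv:2303.00984, 2023. All numbering and comments refer to the arXiv version.

\bibitem{HWZ} L.~D.~Hoang, S.~Wang, and J.~Zech. Minimax operator learning for holomorphic maps between Hilbert spaces. arXiv:2610.07295, 2026.

\bibitem{KT} A.~N.~Kolmogorov and V.~M.~Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk}, 14(2):3--86, 1959.

\bibitem{La} S.~Lanthaler. Operator learning of Lipschitz operators: an information-theoretic perspective. arXiv:2406.18794, 2024.

\bibitem{V} A.~G.~Vitushkin. \emph{Theory of the Transmission and Processing of Information}. Pergamon Press, 1961.

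\end{thebibliography}

\end{document}
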